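\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}

\title{\Large\bfseries A Universal Width Collapse for Sparsely Activated Networks,\\
with Polynomial-Time Learning under Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

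\begin{document}
\maketitle

\begin{abstract}
A sparsely activated network uses few hidden units on each input, but a learner is not told
which ones. Awasthi et al.\ (COLT~2024) showed that distribution-free learning is hard even with
one active unit. We study networks whose sparsity holds on a whole Euclidean ball, a class
singled out by Li et al.\ (2026). Every distribution on the ball has a partition into
$(s/\delta)^{O(k^2\log 2k)}$ cells such that every ReLU network of width $s$ with at most $k$
active units per input uses only $2k$ units per cell, outside a set of mass $\delta$. One
partition serves all networks. It is found from unlabeled data, and its size does not depend on
the dimension, the weights, or any margin. The number $2k$ is optimal. With $4k$ units per cell
the exponent is $O(k\log 2k)$, which is optimal up to the logarithm. For fixed $k$, learning at
any width therefore reduces in polynomial time to learning at width $2k$. We obtain
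polynomial-time distribution-free learners for all $1$-sparse networks on the ball, and for every
fixed $k$ when the output weights are nonnegative or randomly perturbed. For bounded weights, the
case $k=1$ tolerates bounded mean-zero label noise. Unions of disjoint Euclidean balls are also
PAC learnable in time polynomial in their number and the dimension.
\end{abstract}

\noindent\textbf{Keywords:} Activation sparsity, PAC learning, regularity lemmas, neural
networks, convex geometry

\section{Introduction}
\label{sec:intro}

A network with sparse activations is small on each input and large as a function. If inputs that
use the same hidden units could be grouped together in advance, learning the network would amount
to learning a collection of small ones. The difficulty is that the grouping appears to depend on
the weights that one is trying to learn.

\citet{adkm}, abbreviated ADKM below, asked whether activation sparsity makes one-hidden-layer
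ReLU networks easier to learn. They gave a quasi-polynomial algorithm for the uniform
distribution on the Boolean cube. They also proved statistical-query and cryptographic hardness
for general distributions, already with one active unit. \citet{li} determined the Rademacher
complexity of the model up to logarithms and drew attention to the set on which sparsity is
promised. On a whole ball, they showed that a $k$-sparse network without biases has at most $2k$
nonzero units. They also showed that biases destroy this collapse, because many units can then
occupy disjoint caps. Their learning guarantees are statistical and leave computation open.

We prove that the collapse to $2k$ units holds piecewise for arbitrary biases. For fixed $k$ there
are polynomially many pieces, and they can be computed without any information about the network.
Thus the full-ball promise, which by the results of Li et al.\ need not reduce statistical
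complexity, removes width as an obstacle to polynomial-time learning.

\subsection{Model and results}

Let $1\le k\le s$ and $\sigma(t)=\max\{t,0\}$. After rescaling the inputs, the domain is
$\Ball=\{x\in\R^n:\|x\|\le1\}$. Logarithms without a subscript are natural.

\begin{definition}[Sparsity on the ball]
For a network
\[
 h(x)=\sum_{j=1}^s u_j\sigma(a_j(x)),\qquad a_j(x)=\ip{w_j}x-b_j,
\]
let $I(x)=\{j:a_j(x)>0\}$ be its active set. The network is \emph{$k$-sparse} if $|I(x)|\le k$
for every $x\in\Ball$.
\end{definition}

No bounds are imposed on the parameters. The active regions may be arbitrarily small, may touch
one another, and may have $s$ different scales.

For $o\in\Ball$, define the \emph{cap} $C(o)$ and its \emph{size} $z(o)$ by
\[
 C(o)=\{x\in\Ball:\ip ox\ge\|o\|^2\},\qquad z(o)=1-\|o\|^2.
\]
A \emph{cap list} of length $N$ is a sequence of $N$ caps ending with $C(0)=\Ball$. It partitions
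the ball: the cell $c(x)$ of a point is the index of the first cap containing it.

\begin{definition}[Collapsing partition]
Fix $s$ and $k$. A partition $c:\Ball\to[N]$ is \emph{$(r,\delta)$-collapsing} for a distribution
$D$ if, for every $k$-sparse network of width $s$, there are sets $J_1,\ldots,J_N\subseteq[s]$ of
cardinality at most $r$ with
\[
 D\{x:I(x)\not\subseteq J_{c(x)}\}\le\delta.
\]
The points in this event are called \emph{exceptional}.
\end{definition}

\begin{theorem}[Universal width collapse]
\label{thm:collapse}
Let $0<\delta\le1/2$, and let $(r,E)$ be either $(2k,\,k^2\log2k)$ or $(4k,\,k\log2k)$. Every
Borel distribution $D$ on $\Ball$ has an $(r,\delta)$-collapsing cap list of length
\[
 N\le(s/\delta)^{O(E)}.
\]
An algorithm finds one with probability at least $1-\delta$, using $(ns/\delta)^{O(E)}$ unlabeled
examples and $(ns/\delta)^{O(E^2)}$ arithmetic operations. On rational examples, its bit
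complexity has an additional factor polynomial in their bit length.
\end{theorem}

The implied constants are universal. Proposition~\ref{prop:lower} shows that $2k$ cannot be
lowered, that the exponent of $s$ must be at least $k$, and that the theorem fails when sparsity
is promised only on the Boolean cube.

\paragraph{Learning at arbitrary width.}
Running a learner for width $2k$ in each cell gives a learner for $k$-sparse networks
(Proposition~\ref{prop:reduction}). Conversely, every network of width $k$ is $k$-sparse. So
polynomial-time learnability for every fixed sparsity is equivalent to polynomial-time
learnability for every fixed width.

To state an unconditional result, call $x$ a \emph{cancellation point} of $h$ if some nonempty
collection of at most $2k$ nonzero terms $u_j|a_j(x)|$ sums to zero. Let $\chi(h,D)$ be the mass
of these points.

\begin{theorem}[Distribution-free learning]
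\label{thm:exact}
For every $k$ there are a constant $C_k$ and an algorithm with the following guarantee. Let $h$ be
$k$-sparse of width $s$, and let $D$ be any distribution on $\Ball$ for which the examples
$(X,h(X))$ are rational with bit length at most $\lambda$. Given $s$ and $0<\eps\le1/2$, the
algorithm runs in time $(ns\lambda/\eps)^{C_k}$ and returns a predictor $\widehat h$, evaluable
in the same time, with
\begin{equation}
\label{eq:exact}
 \P[\widehat h(X)\ne h(X)]\le\eps+(n/\eps)^{C_k}\chi(h,D).
\end{equation}
The probability is over the sample and an independent $X\sim D$. Moreover:
\begin{enumerate}
\item[(a)] If $k=1$, the second term can be omitted for all output weights.
\item[(b)] If all $u_j\ge0$, then $\chi(h,D)=0$.
\item[(c)] Fix $D$ and the hidden units, and draw each $u_j$ independently and uniformly from any
set of $K$ values. Then $\E\chi(h,D)\le(s+1)^{2k}/K$.
\end{enumerate}
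\end{theorem}

In (c), a polynomially large $K$ makes the second term at most $\eps$ in expectation. The $K$
values may be arbitrarily close together; their spacing affects only $\lambda$. The partition
also applies to binary labels.

\begin{corollary}[Disjoint balls]
\label{cor:balls}
Unions of $s$ pairwise disjoint open balls in $\R^n$, with arbitrary centers and radii, are PAC
learnable under every distribution in time $\poly(n,s,\lambda,1/\eps)$, where $\lambda$ bounds the
bit length of the examples.
\end{corollary}

\paragraph{Noisy labels.}
For the normalized bounded-weight class of \citet{li}, Theorem~\ref{thm:noise} gives two further
guarantees, with no condition on the output signs. For $k=1$, regression under bounded mean-zero
noise takes $\poly(n,s,1/\eps)$ operations. For every $k$, agnostic learning takes
$(ns/\eps)^{\poly(k)}2^{O(1/\eps)}$ operations. All our guarantees are stated for the expected
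error. Repetition and validation give the usual high-probability forms.

\paragraph{Comparison with the known hardness results.}
When sparsity is required only on the support of the distribution, ADKM prove a
$2^{\Omega(\sqrt n)}$ statistical-query lower bound for $k=1$. They also rule out polynomial time
under the learning-with-rounding assumption. When sparsity is required on the whole cube, their
class with $k=1$ still contains all juntas on $\log_2s$ variables, for which time
$n^{\Omega(\log s)}$ is conjectured to be necessary. Theorem~\ref{thm:exact}(a) shows that passing
to the circumscribed ball removes these obstacles. Our sparsity promise is stronger than that of
ADKM's algorithm. In return, the time is polynomial and the distribution is arbitrary.

\subsection{Technique overview}

We remove caps from an unlabeled sample one at a time. Each cap is chosen so that all units that
matter on it are active near one common interior point, where few units can be active.

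\paragraph{A width collapse around every interior point.}
Around each interior point $o$ there is a natural ellipsoid inside the ball. It shrinks and
flattens as $o$ approaches the boundary. Suppose $2k+1$ units are each active somewhere in a small
concentric copy of it. Bang's lemma then gives an antipodal pair in the ellipsoid such that each
unit is active at one of the two points. This contradicts sparsity (Lemma~\ref{lem:local}). It is
a quantitative version of the antipodal argument of Li et al., with the center moved away from the
origin.

\paragraph{Caps that cannot be shrunk.}
Suppose a cap contains many sample points, while every slightly smaller cap contains far fewer.
Then every substantial subset of these points has a convex combination close to the center $o$ of
the base of the cap. Active regions are convex. Hence every unit that fires often in the cap is
active near $o$, and there are at most $2k$ such units. The condition on the cap does not refer to
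the network, which is why one partition serves all networks.

\paragraph{Stopping after boundedly many scales.}
Each shrinking step may lose a factor of order $s/\delta$ in mass, and the data may have
arbitrarily many scales. We therefore start from the smallest cap that holds a prescribed mass.
Every unit with that much mass remaining has an active region of at least comparable size. After
$\poly(k)$ shrinking steps, these regions are all much larger than the current cap. Those that meet
the cap pass near a common point at an intermediate depth, so the local collapse applies again
(Lemma~\ref{lem:cell}). This step removes all dependence on margins and weight norms.

\paragraph{Learning inside a cell.}
Taking $\delta$ polynomially small makes the training set of a typical cell free of exceptional
points. A polynomial of constant degree vanishes on the graph of a narrow network, so linear
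algebra yields a short list of candidate labels. A linear program then learns to compare the
candidates. With noise and $k=1$, we instead use that a cell has only two units. Their level sets
are described by quadratic polynomials, against which a forecast can be calibrated.

\subsection{Related work}

Recent polynomial-time algorithms for wide ReLU networks with positive output weights work with
Gaussian inputs \citep{ddwz,zheng}. Without distributional assumptions, a single unit can be
learned under mean-zero noise \citep{glm}. Kernel methods learn bounded networks agnostically, at
a cost exponential in a power of the width \citep{sss,gkkt}. Assuming local pseudorandom
generators, networks of any superconstant width are hard to learn, and so are unions of
superconstantly many halfspaces \citep{dv}. On a finite set every halfspace agrees with a large
ball, so disjointness cannot simply be dropped from Corollary~\ref{cor:balls}. The classical
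set-cover approach to geometric unions \citep{behw} is polynomial only in fixed dimension.

Our construction draws on several earlier ideas. Passing to dense subsets of smaller radius
appears in data-dependent hashing \citep{ar}, and a related descent gives polynomial regularity
partitions for stable graphs \citep{ms}. Repeatedly taking the smallest ball of prescribed mass is
quorum clustering \citep{quorum}, which \citet{hk} apply to proximity search among balls in fixed
dimension. Our ellipsoids approximate Macbeath regions, whose relation to caps is classical
\citep{bl}. Lemma~\ref{lem:core} is a variant of the core-set theorem of \citet{bc}. The new point
is that these tools control exact activation patterns, with no margin, for all sparse networks at
once.

The learners used inside a cell adapt known methods. These are vanishing polynomials of subspace
arrangements \citep{gpca}, the quadratic lifting of a pair of halfspaces \citep{br}, and
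calibrated forecasting \citep{foster,vts}. We prove the versions that we need.

\section{One partition for all sparse networks}
\label{sec:collapse}

For the two cases of Theorem~\ref{thm:collapse}, put
\[
 \varrho=\frac1{4k+2}\quad(r=2k),\qquad \varrho=\frac1{40\sqrt k}\quad(r=4k).
\]
Set
\[
 \xi=\varrho^2/2,\qquad L=\lceil(2/\xi)\log(9/\xi)\rceil,
\]
and let $q$ be the least positive integer with $(1+\log q)/q\le\xi$. Then $\xi\le1/72$, and both
$L$ and $q$ are $O(E)$.

\subsection{Few units are active near an interior point}

For $\|o\|<1$, define a Euclidean norm, with inner product $\ip\cdot\cdot_o$, by
\[
 \|v\|_o^2=\frac{\|v\|^2}{z(o)}+\frac{\ip ov^2}{z(o)^2}.
\]

\begin{lemma}[Local collapse]
\label{lem:local}
In a $k$-sparse network, at most $r$ units are active somewhere in
$\{x:\|x-o\|_o\le\varrho\}$.
\end{lemma}
\begin{proof}
First, $\|v\|_o\le1/2$ implies $o+v\in\Ball$. Indeed, $t=|\ip ov|/z(o)$ is at most $1/2$, and
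\[
 \frac{\|o+v\|^2-\|o\|^2}{z(o)}\le\frac14-t^2+2t\le1.
\]
Write $\ip{w_j}v=\gamma_j\ip{e_j}v_o$ with $\gamma_j\ge0$ and $\|e_j\|_o=1$. A unit counted by the
lemma satisfies $a_j(o)+\varrho\gamma_j>0$. It is therefore active at the point $o+e/2\in\Ball$
whenever
\begin{equation}
\label{eq:direction}
 \|e\|_o=1,\qquad \ip{e_j}e_o\ge2\varrho.
\end{equation}
Suppose more than $r$ units are counted. We find one $e$ satisfying \eqref{eq:direction} for $k+1$
of them, which contradicts sparsity.

For $r=2k$, take $2k+1$ of the units. Following \citet{bang}, choose signs that maximize the
$o$-norm of $S=\sum_j\pm e_j$. Reversing one sign cannot increase this norm, so
$|\ip{e_j}S_o|\ge1$ for every $j$. Also $\|S\|_o\le2k+1$. Each unit thus satisfies
\eqref{eq:direction} for one of the vectors $\pm S/\|S\|_o$, and one of the two serves $k+1$ units.

For $r=4k$, take $4k$ of the units. Let $G$ be a standard Gaussian vector in the span of their
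$e_j$, with respect to $\ip\cdot\cdot_o$. Then $\P[\ip{e_j}G_o\ge1/2]>0.3$, and Markov's inequality
gives $\P[\|G\|_o>10\sqrt k]\le0.04$. So $e=G/\|G\|_o$ satisfies \eqref{eq:direction} for each $j$
with probability greater than $1/4$. The expected number of such $j$ exceeds $k$.
\end{proof}

\subsection{Caps spanned by few examples}

Fix a sample $\mathcal X$ of $M$ points of $\Ball$, always counted with multiplicity. Call $C(o)$
\emph{admissible} if $o$ is a nonnegative multiple of a sum of at most $q$ sample points, with
repetitions allowed. In particular, $C(0)=\Ball$ is admissible.

\begin{lemma}[A small cap or a deep point]
\label{lem:core}
Let $T\subseteq\mathcal X$ be nonempty and let $0\le z<1$. If no admissible cap of size $z$
contains $T$, then some $p\in\conv T$ has $z(p)\ge(1-\xi)z$.
\end{lemma}
\begin{proof}
Put $t=\sqrt{1-z}$. We choose $x_1,\ldots,x_q\in T$, with $x_1$ arbitrary, and write
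$S_i=x_1+\cdots+x_i$. For $i<q$, there is $x_{i+1}\in T$ with $\ip{S_i}{x_{i+1}}\le t\|S_i\|$.
This is trivial if $S_i=0$. Otherwise it holds because the admissible cap $C(tS_i/\|S_i\|)$ does
not contain $T$. Using $2t\|S_i\|\le\|S_i\|^2/i+it^2$ and $\|x_{i+1}\|^2\le t^2+z$, we get
\[
 \frac{\|S_{i+1}\|^2}{i+1}\le\frac{\|S_i\|^2}i+t^2+\frac z{i+1}.
\]
Since $\|S_1\|^2\le t^2+z$, summation gives $\|S_q\|^2/q\le qt^2+z(1+\log q)$. Hence $p=S_q/q$
satisfies $\|p\|^2\le1-z+\xi z$.
\end{proof}

\subsection{Extracting one cell}

Fix $0<\mu<1$. The algorithm maintains the set $U$ of remaining points, initially $\mathcal X$.
While $|U|\ge\mu M$, it performs the following round. Let $f(z)$ be the largest number of points
of $U$ in an admissible cap of size $z$, or zero if there is no such cap. This is a nondecreasing,
right-continuous step function on $[0,1]$, and $f(1)=|U|$.
\begin{enumerate}
\item Let $z_0$ be the least $z$ with $f(z)\ge\mu M$, and put $z_i=(1-\xi)^iz_0$.
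\item Let $i$ be the first index in $\{0,\ldots,L-1\}$ with $f(z_{i+1})<\mu f(z_i)$. If there is
none, put $i=L$.
\item Choose an admissible cap $C(o)$ of size $z_i$ such that $Q=U\cap C(o)$ has $f(z_i)$ points.
Append it to the list and remove $Q$ from $U$.
\end{enumerate}
When $|U|<\mu M$, the algorithm appends $\Ball$ and stops. Every round satisfies
\begin{equation}
\label{eq:mass}
 |Q|\ge\mu^if(z_0)\ge\mu^{L+1}M.
\end{equation}

The network enters only in the analysis. Given a $k$-sparse network, assign a set $J$ of units to
each round as follows.
\begin{itemize}
\item A \emph{point round} has $z_0=0$. Then $C(o)=\{o\}$, and we put $J=I(o)$.
\item A \emph{short round} has $z_0>0$ and $i<L$. Here $J$ consists of the units active on at least
$\mu|Q|$ points of $Q$.
\item A \emph{long round} has $z_0>0$ and $i=L$. Here $J$ consists of the units active on some point
of $Q$ and on at least $\mu M$ points of $U$, taken at the start of the round.
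\end{itemize}

\begin{lemma}[Units of a cell]
\label{lem:cell}
In every round, $|J|\le r$.
\end{lemma}
\begin{proof}
In a point round, $|J|\le k$. In the other cases write $z=z_i=z(o)>0$.

\emph{Short round.} Let $j\in J$, and let $T$ be the set of points of $Q$ that activate $j$. Then
$|T|\ge\mu f(z_i)>f(z_{i+1})$, so no admissible cap of size $z_{i+1}$ contains $T$.
Lemma~\ref{lem:core} gives $p\in\conv T$ with $z(p)\ge(1-\xi)^2z\ge(1-2\xi)z$. By convexity, $j$ is
active at $p$ and $p\in C(o)$. Thus $v=p-o$ satisfies
\[
 \ip ov\ge0,\qquad \|v\|^2+2\ip ov=z-z(p)\le2\xi z.
\]
In particular $0\le\ip ov/z\le\xi$, so
\[
 \|v\|_o^2\le\frac{\|v\|^2+2\ip ov}z\le2\xi=\varrho^2.
\]
Lemma~\ref{lem:local} at $o$ gives $|J|\le r$.

\emph{Long round.} Now $z/z_0=(1-\xi)^L\le(\xi/9)^2$, and in particular $o\ne0$. Put $e=o/\|o\|$.
For $x\in\Ball$, let $d(x)=1-\ip ex\ge0$ be its depth, and let $x^\perp$ be its component
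orthogonal to $e$. Then
\[
 \|x^\perp\|^2\le2d(x),\qquad d(x)\ge1-\|x\|\ge z(x)/2.
\]
Set $\theta=\sqrt{zz_0}$ and $o'=(1-\theta)e$. We have $z\le\theta\le z_0/4$ and
$z(o')\ge\theta$.

Let $j\in J$. It is active at some $x\in Q$, and $d(x)\le1-\sqrt{1-z}\le z$. It is also active on
at least $\mu M$ points of $U$, whereas $f(z_1)<\mu M$ by the minimality of $z_0$.
Lemma~\ref{lem:core} gives a point $p$ at which $j$ is active and
$z(p)\ge(1-\xi)^2z_0\ge z_0/2$. Hence $d(p)\ge z_0/4$.

The segment from $x$ to $p$ therefore contains a point $y=(1-\beta)x+\beta p$ of depth $\theta$.
Unit $j$ is active at $y$. Since $\beta\le\theta/d(p)$,
\[
 \|y^\perp\|\le\sqrt{2z}+\frac\theta{d(p)}\sqrt{2d(p)}
 \le\sqrt{2z}+\theta\sqrt{8/z_0}=\sqrt{18z}.
\]
The vector $y-o'=y^\perp$ is orthogonal to $o'$, so
\[
 \|y-o'\|_{o'}^2\le\frac{18z}\theta=18\sqrt{z/z_0}\le2\xi=\varrho^2.
\]
The point $o'$ does not depend on $j$. Lemma~\ref{lem:local} at $o'$ gives $|J|\le r$.
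\end{proof}

\begin{proposition}[Collapse on a sample]
\label{prop:sample}
The list has length at most $\mu^{-(L+1)}+1$ and is $(r,3s\mu)$-collapsing for the empirical
distribution of $\mathcal X$.
\end{proposition}
\begin{proof}
The length bound follows from \eqref{eq:mass}. Fix a network. Use the sets $J$ defined above, and
the empty set for the final cell. We count the exceptional sample points.

The final cell has fewer than $\mu M$ points, and point rounds contribute none. A short round
contributes at most $s\mu|Q|$, so all short rounds together contribute at most $s\mu M$. An
exceptional point of a long round activates a unit that is active on fewer than $\mu M$ points of
the current $U$. Charge the point to that unit. Since $U$ only shrinks, each unit is charged fewer
than $\mu M$ times over the whole run. The total is at most $(2s+1)\mu M\le3s\mu M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

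\begin{proof}
Run the algorithm on $M$ independent examples with $\mu=1/\lceil6s/\delta\rceil$. By
Proposition~\ref{prop:sample}, the list is $(r,\delta/2)$-collapsing for the sample. Its length is
at most $N=\mu^{-(L+1)}+1=(s/\delta)^{O(E)}$, whatever the value of $M$.

Consider all sets $\{x:I(x)\not\subseteq J_{c(x)}\}$ arising from a cap list of length $N$, a
network of width $s$, and subsets $J_1,\ldots,J_N\subseteq[s]$. Shorter lists can be padded. Each
such set is determined by $N+s$ halfspaces and $sN$ bits, so the growth function of this family
satisfies
\[
 \Gamma(M)\le(M+1)^{(n+1)(N+s)}\,2^{sN}.
\]
By the inequality of \citet{vc}, the empirical and true masses of all these sets differ by at most
$\delta/2$, except with probability $4\Gamma(2M)e^{-M\delta^2/32}$. This is at most $\delta$ for a
suitable $M=(ns/\delta)^{O(E)}$. Outside the failure event, the list is $(r,\delta)$-collapsing for
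$D$. In particular, such a list exists.

There are at most $M$ rounds, and each examines at most $(M+1)^q$ sums $S$. For $S\ne0$ and $z<1$,
a point $x$ lies in the cap of size $z$ in direction $S$ exactly when $\ip Sx\ge0$ and
$\ip Sx^2\ge(1-z)\|S\|^2$. Thus $z_0$ is either $1$ or one of the numbers $1-\ip Sx^2/\|S\|^2$.
The algorithm uses $nM^{O(q)}$ operations. On rational data, each cap is stored as a rational pair
$(S,z)$ whose bit length is polynomial in that of the examples and in $n$ and $k$.
\end{proof}

\section{Lower bounds on the number of cells}
\label{sec:lower}

The following bounds apply to all partitions, whether or not they are cap lists.

\begin{proposition}[Sharpness]
\label{prop:lower}
Let $\delta=1/10$.
\begin{enumerate}
\item[(a)] For $n=s$ and $k\le r\le s$, there is a distribution for which every
$(r,\delta)$-collapsing partition has at least $0.9(s/r)^k$ cells.
\item[(b)] Let $s\ge2k$, and let $D$ be uniform on the cube $\{\pm n^{-1/2}\}^n$. Every
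$(2k-1,\delta)$-collapsing partition has at least $2^{0.4\lfloor n/k\rfloor}$ cells.
\item[(c)] Let $s=2^p\ge2$, with the same $D$. If the partition must serve all networks that are
$1$-sparse on the cube, then even $r=s/2$ requires at least $2^{0.4\lfloor n/p\rfloor}$ cells.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), take $a_j(x)=x_j-(k+1)^{-1/2}$. Activating $k+1$ units requires $\|x\|>1$, so the network
is $k$-sparse. Let $D$ be uniform on the vectors $k^{-1/2}\mathbf 1_A$ with $|A|=k$. The active set
of such a vector is $A$. A cell contains at most $\binom rk$ nonexceptional support points, so
$N\ge0.9\binom sk/\binom rk\ge0.9(s/r)^k$.

For (b) put $p=k$. In both (b) and (c), choose $\lfloor n/p\rfloor$ disjoint blocks of $p$
coordinates. For a block $A$, use in (b) the $2k$ pre-activations $\pm x_i$, $i\in A$, padded with
inactive units. In (c), use ADKM's junta network, with pre-activations
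$\sqrt n\ip\tau{x_A}-p+1$ for $\tau\in\{\pm1\}^p$. In either case, the nonexceptional points of a
cell take at most $2^{p-1}$ values on $A$. For $X\sim D$, the entropy in bits therefore satisfies
\[
 H(X_A\mid c(X))\le H_2(0.1)+(p-1)+0.1\le p-0.4,
\]
where $H_2$ is the binary entropy function. The blocks are independent, so their mutual
informations with $c(X)$ sum to at most $\log_2N$. Each of them is at least $0.4$.
\end{proof}

\section{Learning consequences}
\label{sec:learning}

Fix a $k$-sparse network and a distribution $D$ on $\Ball$. In this section the label is a function
of the input, and the loss takes values in $[0,1]$.

\begin{proposition}[Reduction to $2k$ units]
\label{prop:reduction}
Let $0<\eps\le1/2$ and $D(\mathcal G)\ge1-\chi$. Suppose a learner $\mathcal A$ uses $m$ examples
and has expected loss at most $\eps$ under every distribution concentrated on a set
$\{x\in\mathcal G:I(x)\subseteq J\}$ with $|J|\le2k$. Then one can achieve expected loss at most
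$4\eps+(m+1)\chi$ under $D$, using $(nsm/\eps)^{\poly(k)}$ examples, operations, and calls to
$\mathcal A$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:collapse} with $r=2k$ and $\delta=\eps/(m+1)$. Its failure contributes at
most $\eps$ to the loss, so fix a collapsing list with $N$ cells. Draw $T=\lceil mN/\eps\rceil$
fresh examples. In each cell run $\mathcal A$ on the first $m$ examples, and predict arbitrarily if
there are fewer.

Suppose first that the stream of examples is infinite. In a cell $c$ of positive mass, the
training points and the test point are then independent draws from $D(\cdot\mid c)$. Let $\beta_c$
be the conditional mass of the points that are exceptional or lie outside $\mathcal G$. With
probability at least $1-(m+1)\beta_c$, none of the $m+1$ points is of this kind. Conditionally on
that event, they are independent draws from a distribution covered by the hypothesis. Averaging
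over cells bounds the expected loss by $\eps+(m+1)(\delta+\chi)$.

Truncating the stream matters only if the cell of the test point receives fewer than $m$ training
examples. Among $T+1$ points, at most $mN$ lie in cells containing at most $m$ of them. By
exchangeability, this event has probability at most $mN/(T+1)\le\eps$.
\end{proof}

\subsection{A learner for one cell}

\begin{lemma}[Narrow networks without cancellation]
\label{lem:narrow}
Fix $k$. Let $g$ be a network of width at most $2k$, and consider a distribution of rational
examples $(X,g(X))$ that gives no mass to its cancellation points. From $(n/\eps)^{O_k(1)}$
examples, one can compute in polynomial time a predictor with $\P[\widehat g(X)\ne g(X)]\le\eps$.
\end{lemma}
\begin{proof}
Discard the units with $u_j=0$. For each set $A$ of remaining units, put
\[
 \ell_A(x)=\sum_{j\in A}u_ja_j(x),\qquad v_A(x)=\sum_{j\in A}a_j(x).
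\]
There are at most $P=4^k$ such sets. We have
\[
 g(x)-\ell_A(x)=\sum_{j\in A\triangle I(x)}u_j|a_j(x)|,\qquad
 v_{I(x)}(x)-v_A(x)=\sum_{j\in A\triangle I(x)}|a_j(x)|.
\]
Away from cancellation points, the first sum vanishes exactly when the second does. At such points,
\begin{equation}
\label{eq:compare}
 \ell_A(x)=g(x)\ne\ell_{A'}(x)\quad\Longrightarrow\quad v_A(x)>v_{A'}(x).
\end{equation}
Draw two samples of size $m$. The number $d=(n+3)^{4P}$ bounds the dimension of each polynomial
space used below.

\emph{Candidates.} Compute a basis of the polynomials $F(x,y)$ of degree at most $P$ that vanish on
the first sample. Let $\Lambda(x)$ be the set of their common rational roots in $y$. One of these
polynomials is $\prod_A(y-\ell_A(x))$, so every element of $\Lambda(x)$ equals some $\ell_A(x)$.
The set $\Lambda(x)$ can be computed by factoring univariate rational polynomials, which takes
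polynomial time \citep{lll}.

If the vector of monomials of $(X,g(X))$ lies in the span of those of the sample, then
$g(X)\in\Lambda(X)$. Among $m+1$ vectors in dimension at most $d$, at most $d$ lie outside the span
of the others. Exchangeability gives $\P[g(X)\notin\Lambda(X)]\le d/(m+1)$.

\emph{Comparisons.} By linear programming, find a polynomial $G(x,y,y')$ of degree at most $4P$,
antisymmetric in $(y,y')$, such that
\[
 G(x,g(x),y')\ge1\quad\text{for all $x$ in the second sample and all }
 y'\in\Lambda(x)\setminus\{g(x)\}.
\]
To prove feasibility, let $\eta>0$ and put $R_A(x,y)=(y-\ell_A(x))^2+\eta$ and $R=\prod_AR_A$. The
expression
\[
 G_\eta(x,y,y')=R(x,y)R(x,y')\sum_{A,A'}\bigl(v_A(x)-v_{A'}(x)\bigr)
 \frac\eta{R_A(x,y)}\,\frac\eta{R_{A'}(x,y')}
\]
is an antisymmetric polynomial of degree at most $4P$, and $R>0$. As $\eta\downarrow0$, the double
sum tends to
\[
 \sum_{A:\,\ell_A(x)=y}\ \sum_{A':\,\ell_{A'}(x)=y'}\bigl(v_A(x)-v_{A'}(x)\bigr).
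\]
At each constraint both index sets are nonempty, and the limit is positive by \eqref{eq:compare}.
There are finitely many constraints, so a positive multiple of some $G_\eta$ is feasible.

Predict the $y\in\Lambda(x)$ that satisfies $G(x,y,y')>0$ for all other $y'\in\Lambda(x)$, and
predict zero if there is none. Antisymmetry allows at most one such $y$. An error requires either
$g(x)\notin\Lambda(x)$ or that $x$ lie in
\[
 \{x:G(x,g(x),y')\le0\text{ for some }y'\in\Lambda(x)\setminus\{g(x)\}\}.
\]
Fix $\Lambda$. On $m$ points, membership in this set is determined by at most $Pm$ linear
inequalities in the coefficients of $G$. These sets thus have growth function at most $(Pm+1)^d$.
The chosen set misses the second sample, so its expected mass is $O(d\log(Pm)/m)$ by the bound for
consistent hypotheses \citep{behw}. Taking $m=(n/\eps)^{O_k(1)}$ proves the claim.

On arbitrary data, put $\Lambda(x)=\emptyset$ if all the basis polynomials vanish identically in
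$y$, and return zero if the linear program is infeasible. The time bound then always holds.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:balls}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\mathcal G$ be the set of inputs that are not cancellation points of $h$ and whose examples
have bit length at most $\lambda$. On $\{x:I(x)\subseteq J\}$, the network equals its subnetwork on
$J$. Every cancellation point of that subnetwork is one of $h$. Proposition~\ref{prop:reduction}
and Lemma~\ref{lem:narrow}, with accuracy $\eps/4$, give \eqref{eq:exact}.

Part (b) holds because positive terms cannot sum to zero. For (a), at most one unit is active at a
time. Hence $\sigma(h)$ and $\sigma(-h)$ are $1$-sparse networks with nonnegative output weights,
and their labels can be computed from those of $h$. Learn each to error $\eps/2$ and subtract.

For (c), fix $x$ and a nonempty set of at most $2k$ units with $a_j(x)\ne0$. Given the other output
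weights, at most one value of the last weight makes the sum vanish. This has probability at most
$1/K$. Take a union bound over at most $(s+1)^{2k}$ sets and average over $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balls}]
Map $v\in\R^n$ to the unit vector $x=(2v,\|v\|^2-1)/(1+\|v\|^2)\in\R^{n+1}$. For a ball with center
$p_j$ and radius $r_j$,
\[
 \frac{r_j^2-\|v-p_j\|^2}{1+\|v\|^2}
 =(r_j^2-\|p_j\|^2)\frac{1-x_{n+1}}2+\ip{p_j}{x_{1:n}}-\frac{1+x_{n+1}}2=:a_j(x).
\]
The functions $a_j$ are affine. At most one is positive at each image point, and all are negative
at the north pole. Suppose two were positive at an interior point of the unit ball. Since
$n+1\ge2$, there is a nonzero direction along which neither decreases. Both would then be positive
at a point of the sphere, which is impossible. So the units are $1$-sparse on the whole unit ball.

Consider a finite sample on which $I(x)\subseteq J$, where $|J|\le2$. For small $\eta>0$, the
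polynomial $\prod_{j\in J}(\eta-a_j(x))$ is negative on the positive examples and positive on the
negative ones. Linear programming therefore finds a consistent quadratic threshold function. These
functions have VC dimension $O(n^2)$, so $\poly(n,1/\eps)$ examples suffice. Apply
Proposition~\ref{prop:reduction} with $k=1$ and $\chi=0$.
\end{proof}

\paragraph{Why cancellations are excluded for larger $k$.}
For integers $t$, put $\psi(t)=\sigma(t)-\sigma(t-1)=\mathbf 1\{t>0\}$. If $a$ and $b$ are integer
affine functions with no zeros on $\{\pm1\}^n$, then on that set
\[
 \psi(a)+\psi(b)+\psi(-ab)=2\cdot\mathbf 1\{a>0\text{ or }b>0\}.
\]
The left side is a network of width six in the monomials of degree at most two, which can be
rescaled into a ball. Removing the second term of \eqref{eq:exact} for $k=6$ would thus give a
polynomial-time distribution-free learner for intersections of two halfspaces. We know of no such
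learner.

\section{What survives label noise?}
\label{sec:noise}

Lemma~\ref{lem:narrow} needs exact labels, but the partition uses no labels at all. Let
$\overline{\mathcal H}$ consist of the $k$-sparse networks with
\[
 u_j\in\{-1/k,1/k\},\qquad \|w_j\|+|b_j|\le1.
\]
Its members take values in $[-1,1]$. After rescaling the inputs, it contains the normalized
full-ball class of \citet{li}.

\begin{theorem}[Noisy and agnostic learning]
\label{thm:noise}
Let $(X,Y)$ have any distribution on $\Ball\times[-1,1]$, and let $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] Suppose $k=1$ and $\E[Y\mid X]=h(X)$ for some $h\in\overline{\mathcal H}$. Using
$\poly(n,s,1/\eps)$ examples and operations, one can find $\widehat h$ with
$\E(\widehat h(X)-h(X))^2\le\eps$.
\item[(b)] For every $k$, using $(ns/\eps)^{\poly(k)}2^{O(1/\eps)}$ examples and operations, one
can find $\widehat h$ with
\[
 \E|\widehat h(X)-Y|\le\inf_{h\in\overline{\mathcal H}}\E|h(X)-Y|+\eps.
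\]
\end{enumerate}
\end{theorem}

Operations here are real arithmetic, comparisons, and square roots. In (a), the law of the noise
may depend on the input. For binary labels and predictions clipped to $[-1,1]$, the loss in (b) is
twice the linear loss used in the minimax theorem of Li et al. Appendix~\ref{app:noise} proves both
parts.

\section{Scope and remaining questions}

The algorithms are improper, and their exponents are large. They establish polynomial-time
learnability for fixed $k$ and are not proposed for practice. Their sample sizes are far above the
information-theoretic rates of \citet{li}. We do not know whether those rates can be reached
efficiently, even for $k=1$.

Proposition~\ref{prop:lower}(a) shows that any partition into narrow cells needs on the order of
$s^k$ cells for fixed $k$. This is not a lower bound on learning. An algorithm that shares units
between cells might have an exponent of $s$ that does not grow with $k$. For exactly $2k$ units
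per cell, the best exponent of the partition lies between $k$ and $O(k^2\log2k)$.

Finally, sparsity on the whole ball is a strong promise, and it does not follow from sparsity on
the data. By a change of coordinates, Theorem~\ref{thm:collapse} holds on every known ellipsoid.
By Proposition~\ref{prop:lower}(c), it fails on the cube. It remains to characterize the domains
that admit a dimension-free collapse.

\appendix
\section{Proof of the noisy and agnostic guarantees}
\label{app:noise}

We use the standard regret bound for projected online gradient descent \citep{zink}. Suppose $T$
convex losses have subgradients of norm at most $G$. Start at zero and use step size
$R/(G\sqrt T)$. Then the regret against every feasible point of norm at most $R$ is at most
$RG\sqrt T$. Throughout, $\bar x=(1,x)$.

\paragraph{Part (a): a quadratic witness.}
Let $1/\kappa$ be a positive integer, and put $\mathcal T=\kappa^2\mathbb Z\cap[-1,1]$. Apply
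Theorem~\ref{thm:collapse} with $r=2$ and $\delta=\kappa^2$. Our predictions lie in $[-1,1]$, so
failure of the partition adds at most $4\kappa^2$ to the error. Fix a collapsing list with $N$
cells.

Split each $J_c$ into $J_c^+$ and $J_c^-$ according to the sign of the output weight. For $c=c(x)$
and $t\in\mathcal T$, define
\[
 F^\star(x,t)=
 \begin{cases}
 \phantom-\prod_{j\in J_c^+}\bigl(|t|+\kappa-a_j(x)\bigr),&t\ge0,\\[2pt]
 -\prod_{j\in J_c^-}\bigl(|t|+\kappa-a_j(x)\bigr),&t<0.
 \end{cases}
\]
Write $\Delta=t-h(x)$. We claim that at every nonexceptional point,
\begin{equation}
\label{eq:witness}
 F^\star(x,t)\,\Delta\ge\tfrac12\kappa\Delta^2-\tfrac32\kappa^2.
\end{equation}
By symmetry, assume $t\ge0$. The factor of an inactive unit lies in $[t+\kappa,3]$. There are three
cases.
\begin{itemize}
\item If $h(x)>0$, the active unit belongs to $J_c^+$. Then $F^\star=\beta(\Delta+\kappa)$ with
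$\beta\in[\kappa,3]$, and $\Delta(\Delta+\kappa)\ge(\Delta^2-\kappa^2)/2$.
\item If $h(x)=0$, no unit is active, and $F^\star\ge\kappa t=\kappa\Delta\ge0$.
\item If $h(x)<0$, then $J_c^-$ is nonempty, so the product has at most one factor. Thus
$F^\star\ge\kappa\ge\kappa\Delta/2>0$.
\end{itemize}
Each case gives \eqref{eq:witness}.

\paragraph{Part (a): the forecasts.}
Let $\Theta=(\Theta_{c,t})$ range over families of matrices, each of Frobenius norm at most $9$,
and put $F_\Theta(x,t)=\bar x^\top\Theta_{c(x),t}\,\bar x$. Then $|F_\Theta|\le18$. Each affine
factor of $F^\star$ has coefficient norm at most $3$, so $F^\star=F_{\Theta^\star}$ for a feasible
$\Theta^\star$.

For every $\Theta$ and $x$, there is a distribution $\pi_\Theta(x)$ on $\mathcal T$ with
\begin{equation}
\label{eq:forecast}
 \E_{t\sim\pi_\Theta(x)}\bigl[F_\Theta(x,t)(t-y)\bigr]\le18\kappa^2
 \qquad\text{for all }y\in[-1,1].
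\end{equation}
If $F_\Theta(x,-1)\ge0$, take $t=-1$. If $F_\Theta(x,1)\le0$, take $t=1$. Otherwise the sign changes
between two adjacent grid points, and we mix them so that $F_\Theta(x,t)$ has mean zero. The left
side of \eqref{eq:forecast} then does not depend on $y$. Setting $y$ equal to one of the two grid
points gives the bound.

On fresh examples $(X_i,Y_i)$, run online gradient ascent with iterates $\Theta_i$ and linear gains
\[
 g_i(\Theta)=\E_{t\sim\pi_{\Theta_i}(X_i)}\bigl[F_\Theta(X_i,t)(t-Y_i)\bigr].
\]
The gradients have norm at most $4$, and feasible points have norm at most $9\sqrt{N|\mathcal T|}$.
For $T=N|\mathcal T|/\kappa^4$, the regret bound and \eqref{eq:forecast} give
$T^{-1}\sum_ig_i(\Theta^\star)\le54\kappa^2$.

The iterate $\Theta_i$ is independent of $(X_i,Y_i)$, so in expectation we may replace $Y_i$ by
$h(X_i)$. At an exceptional point, \eqref{eq:witness} fails by at most $38$, and these points have
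mass at most $\kappa^2$. Therefore
\[
 \frac\kappa2\cdot\frac1T\sum_{i=1}^T\E\,\E_{t\sim\pi_{\Theta_i}(X)}(t-h(X))^2
 \le\bigl(54+\tfrac32+38\bigr)\kappa^2.
\]
Let $\widehat h(x)$ be the average over $i$ of the means of $\pi_{\Theta_i}(x)$. By Jensen's
inequality, its expected squared error is $O(\kappa)$. Choose $\kappa$ of order $\eps$.

\paragraph{Part (b).}
We apply the kernel method of \citet{sss} and \citet{gkkt} in each cell. Take a
$(2k,\eps)$-collapsing list with $N$ cells. Predictions will be clipped to $[-1,1]$, which cannot
increase the loss. Failure of the partition thus adds at most $2\eps$.

By Jackson's theorem, some polynomial $p$ of degree $d=O(1/\eps)$ satisfies $|p-\sigma|\le\eps$ on
$[-1,1]$. Expanding $p$ in Chebyshev polynomials shows that its coefficients have absolute sum
$2^{O(d)}$. For $h\in\overline{\mathcal H}$, put
\[
 \widetilde h(x)=\sum_{j\in J_{c(x)}}u_j\,p(a_j(x)).
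\]
Replacing $\sigma$ by $p$ changes this sum by at most $2\eps$. The omitted units contribute only at
exceptional points, and there by at most $1$. Hence $\E|\widetilde h(X)-h(X)|\le3\eps$.

Let $\Phi(x)$ have one block for each cell, equal to $(\bar x^{\otimes i})_{i=0}^d$ in block $c(x)$
and to zero elsewhere. Then $\|\Phi(x)\|^2\le2^{d+1}$, and $\widetilde h$ is a linear function of
$\Phi$ whose coefficient vector has norm at most $\sqrt N\,2^{O(d)}$. The kernel is
\[
 \ip{\Phi(x)}{\Phi(x')}=\mathbf 1\{c(x)=c(x')\}\sum_{i=0}^d(1+\ip x{x'})^i.
\]
Run online gradient descent on the absolute loss with this kernel, for $T=N2^{O(d)}/\eps^2$ fresh
examples, and average the iterates. By the regret bound and convexity, the expected loss exceeds
that of $\widetilde h$ by at most $\eps$. The algorithm does not depend on $h$, so its total excess
loss over $\overline{\mathcal H}$ is at most $6\eps$. Rescaling $\eps$ completes the proof.
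\hfill$\square$

\end{document}
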